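\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Blow-up in a Dead Oil Isotherm Problem\\
with Slightly Superlinear Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the uniformly parabolic dead oil isotherm system in the plane.
When the coupling coefficient $g$ grows at most linearly, the saturation
obeys an a priori bound. We prove that no larger power can be allowed. For
every $m>1$ we construct a smooth $g$ with $0<g(u)\le C(1+|u|)^m$, and a
smooth mobility $d(u)$ lying between two positive constants that depend on
$m$, such that a solution of the unforced system with smooth data on a disc
blows up in finite time. For suitable square integrable targets, it is the
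unique optimal solution of the associated control problem.
\end{abstract}

\section{Introduction}

We ask how fast the coefficient $g$ may grow in the dead oil isotherm problem
\begin{equation}\label{P}
\begin{cases}
\partial_t u-\Delta\varphi(u)=\dv\left(g(u)\nabla p\right)
 &\text{in } Q_T=\Omega\times(0,T),\\
\partial_t p-\dv\left(d(u)\nabla p\right)=f &\text{in } Q_T,\\
u|_{\partial\Omega}=p|_{\partial\Omega}=0,\quad
u|_{t=0}=u_0,\quad p|_{t=0}=p_0,
\end{cases}
\end{equation}
posed in a smooth bounded domain $\Omega\subset\mathbb R^2$. The unknowns are
the saturation $u$ and the pressure $p$ of a two-phase flow in a porous
medium. The function $d$ is the mobility, and the control $f$ represents the
wells.

Sidi Ammi and Torres \cite{ST} minimize, subject to \eqref{P}, the cost
\begin{equation}\label{J}
J=\frac12\|u-U\|_{2,Q_T}^2+\frac12\|p-P\|_{2,Q_T}^2
+\frac{\beta_1}2\|f\|_{2q_0,Q_T}^{2q_0}
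+\frac{\beta_2}2\|\partial_tf\|_{2,Q_T}^2,
\end{equation}
where $1<q_0<2$ and $\beta_1,\beta_2>0$. Their Theorem~4.1, which is used
again in \cite{ST2}, states in particular that the optimal saturation is
H\"older continuous and belongs to $W^{2,1}_{2q_0}(Q_T)$. It puts no growth
condition on $g$, although its proof treats $g$ as bounded.

There are reasons to expect some room. If $\partial_tp$ and $f$ are removed
from \eqref{P}, then $\dv(g\nabla p)=(g/d)'d\,\nabla p\cdot\nabla u$, and the
maximum principle bounds $u$ for every $g$. If $d$ is constant and $f=0$, the
first equation is a viscous conservation law with a given smooth drift. For
$g\sim u^m$, scaling then points to the critical value $m=2$ in the plane; see
\cite{BL} for sharp results of this type on the line. Global existence for
triangular systems under structural conditions is studied in
\cite{Am3,LN,Wi}. The singular solutions of \cite{Mo,SJ} concern fully coupled
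systems, and in the triangular blow-up example of \cite{Le} the second
component stays bounded in $C^2$. We know of no earlier example for a
uniformly parabolic system of the form \eqref{P} with $f=0$ and subquadratic
$g$.

We show that, among powers, linear growth is the exact limit of what holds for
all uniformly parabolic coefficients. Linear growth gives an a priori bound, by
standard arguments. Our main result is that for every $m>1$ there are smooth
coefficients, with $\varphi(u)=u$, $c_1\le d\le c_2$ and
$0<g\le C(1+|u|)^m$, for which a radial solution with $f=0$ blows up. The
functions $g$ and $d$ are built for this purpose, and $c_2/c_1$ is large and
depends on $m$. We claim nothing about the pure power $g=u^m$ or about monotone
$d$. The result concerns the equations, since a physical saturation is bounded.

The mechanism is a feedback through the mobility. We take $d$ very small except
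on a geometric sequence of narrow bands of values of $u$. A disc of low
mobility keeps its low pressure while its boundary moves inward, like a melting
disc of ice \cite{HV}. This boundary acts as a piston and compresses $u$ by a
large factor $L$, until the whole disc crosses the next band and a new piston
starts. Small discs have logarithmic capacity in the plane, so the pressure
left to drive the new piston is smaller only by a small power of $L$. The idea
of designing the nonlinearity so that a state reproduces itself at a smaller
scale is in the spirit of \cite{Tao}.

Section~\ref{sec2} fixes the notation and collects three lemmas. The bound for
linear growth is in Section~\ref{sec3}, and the construction in
Section~\ref{sec4}. In Section~\ref{sec5} we return to the control problem.

\section{Notation and Preliminary Lemmas}\label{sec2}

The functions $\varphi$, $g$, $d$ are smooth on $\mathbb R$, and we assume:
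\begin{description}
\item[(H1)] $0<c_1\le d,\varphi'\le c_2$ and $|d'|,|\varphi''|\le c_3$.
\item[(H2)] $u_0,p_0\in C^2(\bar\Omega)$ vanish on $\partial\Omega$, and
$U,P\in L^2(Q_T)$.
\end{description}
In \cite{ST} the first bound is printed with $\varphi$ in place of $\varphi'$.
The estimates there use $\varphi'\ge c_1$, so we adopt that reading. The space
$W^{2,1}_r(Q_T)$ consists of the functions with
$u,\nabla u,\nabla^2u,\partial_tu\in L^r(Q_T)$. As in \cite{ST}, a solution of
\eqref{P} is \emph{admissible} if $u\in W_1^{2,1}(Q_T)$,
$p\in L^2(0,T;H^1)$, $\partial_tp\in L^2(0,T;H^{-1})$ and $f\in L^2(Q_T)$. We
write $[\,\cdot\,]_{\gamma,B}$ for the H\"older seminorm in $x$ on $B$.

\begin{lemma}[De Giorgi--Nash estimate {\cite[Ch.~III]{LSU}}]\label{DGN}
Let $w_t=\dv(a\nabla w)$ in $B_r\times(0,T)$, with
$\Lambda^{-1}\le a\le\Lambda$. There are $\gamma\in(0,1)$ and $C$, depending
only on $\Lambda$, such that
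\[
[w(t)]_{\gamma,B_{9r/10}}\le
C\left([w(0)]_{\gamma,B_r}+r^{-\gamma}\osc w\right).
\]
The term with $w(0)$ may be omitted if $t\ge r^2$.
\end{lemma}

The next estimate requires no regularity in time. This is essential for us.

\begin{lemma}[\cite{DZ,Li}]\label{Sch}
Let $w_t=\dv(a\nabla w+\mathbf f)$ in $B_1\times(-1,0)$, where
$a\ge\Lambda^{-1}$ and $\|a\|_{L^\infty_tC^\gamma_x}\le\Lambda$. Then the
$L^\infty_tC^\gamma_x$ norm of $\nabla w$ on $B_{1/2}\times(-\frac14,0)$ is at
most $C(\Lambda,\gamma)(\sup|w|+\|\mathbf f\|_{L^\infty_tC^\gamma_x})$.
\end{lemma}

It also applies up to the initial time, if one subtracts the smooth initial
value and extends by zero to negative times.

For radial functions we use the variable $y=|x|^2/4$, in which
$\dv(a\nabla w)=(yaw_y)_y$. We put $N(y,t)=\int_0^yp\,dy'$.

\begin{lemma}\label{rad}
Let $p$ be a smooth solution of $p_t=(ydp_y)_y$ on $[0,y_1]\times[s,s+h]$,
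with $d>0$ and $p_y\ge0$.
\begin{description}
\item[(a)] $N(y,t)$ and $p(0,t)$ are nondecreasing in $t$. If $H$ is smooth,
convex and nonincreasing, then $\int_0^{y_1}H(p)\,dy$ is nonincreasing in $t$.
\item[(b)] Suppose that $p(\cdot,s)\le c$, that $p\le c+K$, and that
$d\le\lambda$ wherever $p>c$. If $\ell^2\ge\lambda y_1h$, then
\[
p(y,t)\le c+8K\,\frac{y_1}{\ell}\,e^{-(y_1-y)/\ell}
\qquad\text{for } y\le y_1-\ell .
\]
\end{description}
\end{lemma}

\begin{proof}
We have $N_t=ydp_y\ge0$, and the derivative of $\int H(p)$ equals
$(H'(p)N_t)(y_1)-\int H''(p)p_yN_t\le0$. For (b), the function
$W=\int_0^y(p-c)_+$ satisfies $W_t\le\lambda y_1W_{yy}$. By comparison,
$W\le Ky_1\exp\left(\frac{y-y_1}\ell+\frac{t-s}h\right)$. Finally,
$\ell\,(p(y,t)-c)\le W(y+\ell,t)$.
\end{proof}

\section{Boundedness under Linear Growth}\label{sec3}

\begin{theorem}\label{lin}
Assume (H1), (H2), $|g(u)|\le c_4(1+|u|)$ and $f\in L^{2q_0}(Q_T)$ with
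$q_0>1$. Every classical solution of \eqref{P} on an interval
$[0,T')\subset[0,T)$ satisfies $|u|\le C$, where $C$ depends only on the data
and not on $T'$.
\end{theorem}

\begin{proof}
By the global De Giorgi--Nash estimate \cite{LSU}, $p$ is bounded in
$C^{\alpha,\alpha/2}$ for some $\alpha\in(0,2-2/q_0)$. Caccioppoli's inequality
gives $\iint|\nabla p|^2\le Cr^{2+2\alpha}$ on every parabolic cylinder of
radius $r$ intersected with $Q_{T'}$. By covering, the integral over the part
of such a cylinder in a time slab of length $h$ is at most
$Cr^2\min(r,\sqrt h)^{2\alpha}$.

Let $\Gamma$ be the Dirichlet Green function of
$\partial_t-\dv(\varphi'(u)\nabla\,\cdot\,)$ with pole $(x,t)$. At parabolic
distance about $r$ from the pole we have $\Gamma\le Cr^{-2}$ by \cite{Ar}.
Hence $\iint|\nabla\Gamma|^2\le Cr^{-2}$ over that region, again by
Caccioppoli's inequality. We sum over dyadic $r$ in Duhamel's formula. For
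$s\le t\le s+h$ and $h\le1/2$ we get
\[
|u(x,t)|\le\|u(s)\|_\infty
+Ch^{\alpha/2}|\log h|\Big(1+\sup_{\Omega\times[s,t]}|u|\Big).
\]
It remains to fix $h$ so small that the last term can be absorbed, and to
iterate.
\end{proof}

\section{Blow-up under Superlinear Growth}\label{sec4}

\begin{theorem}\label{main}
Let $m>1$, $\Omega=\{|x|<2\}$, $\varphi(u)=u$ and $f=0$. There exist
$g,d\in C^\infty(\mathbb R)$, radial $u_0,p_0\in C_c^\infty(\Omega)$ and
$T<\infty$ with the following properties. Hypothesis (H1) holds, $g$ is
nondecreasing, and $0<g(u)\le C(1+|u|)^m$. Problem \eqref{P} has a smooth
solution on $\bar\Omega\times[0,T)$, and
\[
\|u(t)\|_{L^m(\Omega)}\to\infty\qquad\text{as } t\uparrow T .
\]
\end{theorem}

We work with the radial system
\begin{equation}\label{sys}
u_t=\Phi_y,\qquad \Phi=\kappa y\,(u_y+g(u)p_y),\qquad p_t=(y\,d(u)p_y)_y
\end{equation}
on $0\le y\le1$, with a large constant $\kappa$ and a constant boundary value
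for $u$. It becomes \eqref{P} when we subtract this value from $u$, take
$\kappa t$ as the time and divide $d$ by $\kappa$.

\subsection*{Coefficients and Data}

Let $\gamma$ be the exponent of Lemma~\ref{DGN} for $\Lambda=2$. Put
$\Psi(x)=(1-|x-2e_1|^2)_+^3$. Near the edge of its support $\Delta\Psi$ is
positive and dominates $|\nabla\Psi|$. So there is an absolute constant
$n_1\ge2$ with
\begin{equation}\label{bump}
\Delta\Psi+\tfrac12x\cdot\nabla\Psi+n_1\Psi\ge0 .
\end{equation}
Set $n_0=2n_1+5$. Decreasing $m$ strengthens the theorem, so we assume
$m\le1+\gamma/10$. For large $L$ define
\[
\nu=\frac{m-1}{4(n_0+1)},\qquad \sigma=L^{-\nu},\qquad \rho=\sigma^{n_0+1},
\qquad \omega=\rho^2,\qquad \theta=\omega^2=L^{1-m},
\]
and $\varepsilon=L^{-100}$. Note that $\theta\ge L^{-1/10}$. We choose $L$
first, and then, in this order, a large $R$, a small $\eta\le L^{-30}R^{-2}$, a
large $\kappa$ and a large integer $k_0$ with $RL^{-k_0}\le1/2$.

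Let $G$ be a smooth, convex, decreasing function on $(0,\infty)$ with
\[
G(\theta z)=LG(z),\qquad G'=-\omega\ \text{ on } [2\omega,1/\omega].
\]
To obtain it, let $-G'$ decrease from $L/\omega$ to $\omega$ on
$[\omega,2\omega]$, extend by scaling, and integrate from infinity. Then
\begin{equation}\label{G}
\tfrac12\le G(2)\le G(2\omega)\le\min\{3,\,G(2)+2\omega\},\qquad
|G'|\le L^3\ \text{ on } [\omega^3/4,\infty).
\end{equation}
Define $z_*\in(\omega/2,2\omega)$ by $G(z_*)=G(2\omega)+\rho$.

Let $\tilde d:(0,\infty)\to[\varepsilon,1]$ be smooth, with
$\tilde d(\theta z)=\tilde d(z)$, $|z(\log\tilde d)'|\le\omega^{-2}$ and
\[
\tilde d=1\ \text{ on } [1+\omega,1+\sigma],\qquad
\tilde d=\varepsilon\ \text{ on } [1+2\sigma,1/\theta].
\]
For $u=G(z)$ with $z\le3$ we put $g(u)=-G'(z)$ and $d(u)=\tilde d(z)$, and we
extend both functions by constants to $u<G(3)$. For $u\ge G(3)$ we have
$g(Lu)=L^mg(u)$ and $d(Lu)=d(u)$. Thus $g$ and $d$ have the stated properties.

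Along a solution we write
\[
z=\int_u^\infty\frac{dv}{g(v)},\qquad \mu=p-z,\qquad \bar\mu(t)=\mu(0,t).
\]
Then $\Phi=\kappa yg\mu_y$, and $u=G(z)$ wherever $z\le3$.

Put $A_j=L^{-j}$ and $t_j=0$ for $0\le j\le k_0$. Let $z_0$ be smooth and
nondecreasing, equal to $\theta^{k_0}z_*$ on $[0,A_{k_0}]$ and to $\theta^j$ on
$[2A_{j+1},A_j]$ for $0\le j<k_0$. In the gaps we interpolate with rescaled
copies of one fixed cutoff function. The data are $u_0=G(z_0)$ and $p_0=z_0-1$,
with boundary values $G(1)$ and $0$. In particular $\Phi=0$ at $t=0$.

By \cite{Am2} there is a unique maximal smooth solution. It is radial, and it
can be continued as long as it stays bounded in $C^1(\bar\Omega)$. We have
$p\le0$, so $F=ydp_y$ is nonnegative on the parabolic boundary. Since
$F_t=ydF_{yy}+(d_t/d)F$, it follows that $p_y\ge0$. Hence Lemma~\ref{rad}
applies.

\subsection*{The Induction}

For $k\ge k_0$ let $t_{k+1}$ be the first time at which
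$z(0,t)=\theta^{k+1}z_*$, or $\infty$ if there is none. We call $[t_k,t_{k+1}]$
\emph{stage $k$}. The numbers $A_k$ with $k>k_0$ will be defined recursively.
The \emph{$j$-variables} are
\[
\frac y{A_j},\quad \frac{t-t_j}{A_j},\quad \frac u{L^j},\quad
\frac z{\theta^j},\quad \frac{p-p(0,t_j)}{\theta^j},\quad
\frac{\mu-p(0,t_j)}{\theta^j}.
\]
We denote them by the original letters. The equations keep their form, with the
same $G$ and $\tilde d$.

During stage $k$, the \emph{level} of a point $y$ is the largest $j\le k$ with
$y\le A_j$. Consider the following condition, written in the original
variables:
\begin{equation}\label{Q}
|\mu_y|\le\eta\,\theta^j/A_j\ \text{ at level } j,\qquad
|\Phi(RA_k,t)|\le L^{k-22}.
\end{equation}
It says that $u$ is nearly in equilibrium with $p$, and that little mass is
exchanged with distant points.

Let $C_0$ be the absolute constant found in Step 2 below. We say that stage $k$
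is \emph{ready} if the solution exists up to $t_k$ and:
\begin{description}
\item[(I1)] $\rho/(12L)\le A_{j+1}/A_j\le L^{-1/2}$ for $0\le j<k$.
\item[(I2)] In $j$-variables, $p(1,0)\le1$ and $N(8,0)\ge4/\theta$, for
$1\le j\le k$.
\item[(I3)] In $k$-variables, $[p(\cdot,0)]_{\gamma,\{y<1\}}\le L^{-10}$.
\item[(I4)] For $k_0\le j<k$, condition \eqref{Q} holds during stage $j$. In
$j$-variables this stage has length between $1$ and $C_0/\sigma$, and during it
\begin{equation}\label{centre}
p(0,t)\le3L^{-10},\qquad z(0,t)<2\omega .
\end{equation}
\end{description}
Stage $k_0$ is ready by construction. We prove two lemmas. The first follows
one stage under condition \eqref{Q}, and the second recovers \eqref{Q}.

\begin{lemma}\label{stage}
Let $L$ be large, depending only on $m$. Suppose that stage $k$ is ready, and
that the solution exists and satisfies \eqref{Q} on $[t_k,t^*]$, where
$t^*\le t_{k+1}$. Then $t^*-t_k\le C_0A_k/\sigma$, and \eqref{centre} holds in
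$k$-variables. In the original variables $z\le2$, and at level $j$
\begin{equation}\label{size}
\theta^j/L\le z\le L\theta^j,\qquad 0\le p-p(0,t_j)\le L\theta^j .
\end{equation}
If $t^*=t_{k+1}$, then $A_{k+1}$ can be chosen so that stage $k+1$ is ready.
\end{lemma}

\begin{proof}
We use $k$-variables unless we say otherwise. The constants $c,C$ depend at
most on $m$. By continuity we may assume that $t^*\le C_0/\sigma$ and
$p(0,t)\le\omega$, because both bounds will be strictly improved.

By \eqref{Q}, in the original variables $|\mu-\bar\mu|\le2\eta\theta^j$ at
level $j$. Hence, in $j$-variables for any $j\le k$,
\begin{equation}\label{flat}
|\mu-\bar\mu|\le L^{-20}\qquad\text{for } y\le L^{1/2},\ t\ge0 .
\end{equation}
On $[0,R]$ we have $|\mu-\bar\mu|\le2\eta R/\theta$ and
$p-\bar\mu\ge z(0,t)\ge\theta z_*$. So \eqref{G} and \eqref{Q} show that
\begin{equation}\label{mass}
\int_0^RG(p-\bar\mu)\,dy\quad\text{varies by at most } L^{-20}
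\text{ on } [0,t^*].
\end{equation}
By (I2) and Lemma~\ref{rad}(a), in $j$-variables for $1\le j\le k$,
\begin{equation}\label{hot}
p\ge1/(2\theta)\qquad\text{for } y\ge8,\ t\ge0 .
\end{equation}

\emph{Step 1: the mass in the core is retained.}
Write $G=G_0+G_1$, where $G_0$ equals $G$ on $[2\omega,\infty)$ and is affine
on $(-\infty,1/\omega]$. Then $G_1\ge0$ is nonincreasing and vanishes on
$[2\omega,\infty)$. Put $M_i(t)=\int_0^RG_i(p-\bar\mu)\,dy$.

Let $w=|G_0'(p-\omega)|$ and $y_i=8A_{k-i}/A_k\le8(12L/\rho)^i$, for
$0\le i\le k$. By \eqref{hot} and (I4), $p-\omega\ge2\omega\theta^{-i-1}$ for
$y\ge y_i$. Therefore, at every time,
\begin{equation}\label{w}
w\le\omega,\qquad w\le\omega(\theta/L)^{i+1}\ \text{ for } y\ge y_i,\qquad
\int w\,dy\le9\omega .
\end{equation}
Let $s\le t$ and $\bar\mu(s)\ge-2\omega$. Since $\bar\mu\le\omega$,
Lemma~\ref{rad}(a) and \eqref{w} give
\[
M_0(t)\le\int_0^RG_0(p(y,s)-\bar\mu(t))\,dy\le M_0(s)+27\omega^2 .
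\]
By \eqref{mass},
\begin{equation}\label{keep}
M_1(t)\ge M_1(s)-28\omega^2 .
\end{equation}
We may take $s=0$, and (I3) gives
$M_1(0)\ge G_1(z_*+2L^{-10})\ge\rho-3\omega^2$. Thus $M_1(t)\ge\rho/2$. This
forces $z(0,t)<2\omega$, and so $\bar\mu(t)\ge-2\omega$. Hence \eqref{keep}
holds for all $s\le t$. With (I4) and \eqref{flat} we also obtain, in
$j$-variables for every $j\le k$,
\begin{equation}\label{pz}
|p-z|\le3\omega\qquad\text{for } y\le L^{1/2},\ t\ge0 .
\end{equation}

\emph{Step 2: the core keeps its pressure and shrinks.}
Let $t'$ be the first time at which $z(0,t)=2\theta$, or $t'=t^*$ if there is
none. For $t\le t'$ let $Y(t)$ be the largest $Y\le1/16$ such that $z<1$ on
$[0,Y)\times[0,t]$. For these times $G_1(p-\bar\mu)\le3L$, so $M_1\ge\rho/2$
implies
\[
Y(t)\ge\rho/(6L)\ge L^{-2}.
\]
On $[0,Y(t)]\times[0,t]$ we have $2\theta-L^{-20}\le z\le1$, and so
$d=\varepsilon$. Lemma~\ref{rad}(b) with $\ell=L^{-40}$ gives
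\begin{equation}\label{cold}
p(y,t)\le p(Y(t),0)+L^{-20}\le3L^{-10}\qquad\text{for } y\le Y(t)-L^{-20}.
\end{equation}
Suppose that $Y(t)<1/16$. Then $z(Y(t),s)=1$ for some $s\le t$, so that at time
$s$ and at all later times
\begin{equation}\label{Nlow}
N(y,\cdot)\ge(1-3\omega)(y-Y(t)).
\end{equation}
For $y\ge Y(t)$ we have $N(y,t)\le3L^{-10}+(y-Y(t)+L^{-20})p(y,t)$. Hence
\begin{equation}\label{melt}
p(y,t)\ge1-4\omega\qquad\text{for } y\ge Y(t)+L^{-5},\ \text{ if } Y(t)<1/16 .
\end{equation}

For $0\le t\le t^*$ put $v=\min\{p-1,\sigma/2\}$ and
$D(y,t)=\int_0^yd\,v_y\,dy'\ge0$. By \eqref{hot} both are independent of $y$
for $y\ge8$, and we extend them to the plane accordingly. By \eqref{pz},
$d=\varepsilon$ where $4\omega\le p\le1-3\omega$, and $d=1$ where
$1+4\omega\le p\le1+\sigma/2$. Since $v$ is a concave function of $p$, we get
\begin{equation}\label{vD}
v_t\ge\Delta D\ \text{ in distributions},\qquad |D-v_+|\le8\omega .
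\end{equation}

For dyadic $b\le1/32$, consider the times $t\le t'$ at which $b\le Y(t)\le2b$.
Test \eqref{vD} with $\chi=\min\{1,\log_+(8/y)/\log(8/b)\}$:
\[
\frac d{dt}\int v\chi\,dy\ge\frac{D(8,t)-D(b,t)}{\log(8/b)}
\ge\frac\sigma{3\log(8/b)} .
\]
By \eqref{melt}, $|\int v\chi\,dy|\le C(b+\sigma)$. So these times form an
interval of length at most $C(b/\sigma+1)\log(8/b)$, with $C$ absolute. Summing
over $b$, we find $t'\le C/\sigma+C\log^2L\le C_0/(2\sigma)$ for an absolute
constant $C_0$.

\emph{Step 3: the older pistons stay behind.}
We claim that for $0\le j\le k$, in $j$-variables,
\begin{equation}\label{behind}
p\le1+4\sigma\qquad\text{for } y\le1/8,\ t\ge0 .
\end{equation}
For $j=0$ the maximum principle gives $p\le1$ everywhere. Assume the claim for
$j-1$ and use $j$-variables. The time interval has length at most
$2C_0/\sigma$. For $y\le\sigma^{-1/2}$ we have $p\le(1+4\sigma)/\theta$, and
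$d=\varepsilon$ where $2\le p\le1/\theta-3\omega$. So
$\int_0^{\sigma^{-1/2}}dp_y\,dy\le5\sigma/\theta$.

Let $\chi$ equal $1$ on $[0,1]$ and decrease linearly in $\log y$ to $0$ at
$y=\sigma^{-1/2}$. Then $\int p\chi$ increases in total by at most
$20C_0/(\theta|\log\sigma|)$. By (I2), its initial value is at most
$1+(1+4\sigma)\theta^{-1}\int_1^\infty\chi$. If $z$ reached $1/\theta$ at a
point of $[0,1/4]$, we would have
\[
\int p\chi\,dy\ge(\theta^{-1}-3\omega)\Big(\frac34+\int_1^\infty\chi\,dy\Big).
\]
This is impossible, because $\int\chi\le\sigma^{-1/2}$. Hence, on $[0,1/4]$, we
have $d=\varepsilon$ wherever $p>1+3\sigma$. Lemma~\ref{rad}(b) now gives
\eqref{behind}.

The bounds $z\le2$ and \eqref{size} follow from \eqref{hot}, \eqref{behind},
\eqref{flat} and $z(0,t)\ge\theta z_*$. If $z(0,t)$ does not reach $2\theta$,
the proof is complete. From now on we assume that $z(0,t')=2\theta$, and we put
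$a=Y(t')$.

\emph{Step 4: size and speed of the core.}
By \eqref{cold} and \eqref{G},
\begin{equation}\label{full}
M_1(t')\ge(a-L^{-20})\,G_1(2\theta+3L^{-10})\ge aLG(2)(1-10/L).
\end{equation}
For an upper bound, note that $p\le2\theta^{-i-1}$ on $[0,2y_i]$ by
\eqref{behind}. For $y\le\min\{y_i,R\}$, test the pressure equation with the
function that equals $1$ on $[0,y]$ and decreases linearly to $0$ at
$y+\sqrt{y_i}$. This gives
\[
N(y,t')-N(y,0)\le C\sigma^{-1}\theta^{-i-1}\sqrt{y_i}.
\]
The function $w_0=|G_0'(p(\cdot,0)-\bar\mu(0))|$ is nonincreasing and obeys the
bounds \eqref{w}. By convexity and the layer cake formula,
\begin{align*}
M_0(0)-M_0(t')&\le\int_0^Rw_0\,\big(p(y,t')-p(y,0)+3\omega\big)\,dy\\
&\le27\omega^2+\frac{C\omega}{\sigma\theta}\sum_{i\ge0}L^{-i}(12L/\rho)^{i/2}
\le\frac1\theta .
\end{align*}
Since $M_1(0)\le8\rho$, \eqref{mass} gives $M_1(t')\le2/\theta$. Thus
\begin{equation}\label{a}
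\rho/(6L)\le a\le L^{-1/2}.
\end{equation}

Next let $s\le t'$ with $Y(s)>a$. Let $\chi$ equal $1$ on $[0,Y(s)]$ and
decrease linearly in $\log y$ to $0$ at $2Y(s)$. By \eqref{behind},
$\int_0^{1/8}dp_y\,dy\le5\sigma$, so $\int p\chi$ grows at a rate of at most
$8\sigma$. At time $s$ it is at most
$4L^{-10}+(1+4\sigma)\int_{Y(s)}^\infty\chi$. At a time in $(s,t']$ at which
$z(a,\cdot)=1$, it is at least $(1-3\omega)\int_a^\infty\chi$. Therefore
\begin{equation}\label{speed}
Y(s)\le a+10\sigma(a+t'-s).
\end{equation}
As $Y(0)=1/16$, this also shows that $t'\ge c/\sigma\ge9$.

\emph{Step 5: an excess of pressure follows the piston.}
We prove that
\begin{equation}\label{super}
v(y,t')\ge\sigma^{n_0}\qquad\text{for } y\ge a(1+4\sqrt\sigma).
\end{equation}
By \eqref{melt}, \eqref{vD} and \eqref{speed}, we have $v\ge-4\omega$ and
$|v-D|\le12\omega$ on
\[
E=\{t'-9\le t\le t',\ \ y\ge a+11\sigma(a+t'-t)\}.
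\]
Let $\chi\ge0$ be supported in $E$, with $\chi_t+\Delta\chi\ge0$. Since
$D\ge0$, \eqref{vD} gives
\begin{equation}\label{dual}
\frac d{dt}\int v\chi\,dx\ge\int(v-D)\chi_t\,dx\ge-12\omega\int|\chi_t|\,dx .
\end{equation}
We apply this twice. Put $t''=t'-a/\sigma$.

First let $\tau_1=a\sigma^{-1/4}$, and for $\tau=t''+\tau_1-t\in[\tau_1,8]$
take
\[
\chi=\tau^{-1-2\nu}\psi(y/\tau),\qquad
\psi(\xi)=e^{-\xi}\left(\xi^\nu-\tfrac14\right)_+ .
\]
Its support $\{y\ge4^{-1/\nu}\tau\}$ lies in $E$, because
$a+11\sigma(a+t'-t)\le14\sigma^{1/4}\tau$. Inside the support, with
$\xi=y/\tau$,
\[
\chi_t+\Delta\chi=\nu\tau^{-2-2\nu}e^{-\xi}
\left(\xi^\nu(1+\nu/\xi)-\tfrac12\right)\ge0 .
\]
Here we use $\xi^\nu\ge1/4$ if $\xi\le\nu$, and $\xi^\nu\ge\nu^\nu>1/2$
otherwise. The corner at the edge of the support contributes a positive
measure. For $I(\tau)=\int v(\tau\xi,t)\psi(\xi)\,d\xi$, inequality
\eqref{dual} yields
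\[
I(\tau_1)\ge(\tau_1/8)^{2\nu}I(8)-C\omega .
\]
We have $I(8)\ge c\sigma$, since $v=\sigma/2$ for $y\ge8$. Also
$\tau_1^{2\nu}\ge L^{-4\nu}=\sigma^4$. So $I(\tau_1)\ge c\sigma^5$. The range
$\xi\ge\sigma^{-1/4}$ contributes an exponentially small amount, and $v$ is
nondecreasing in $y$. Hence $v(y,t'')\ge\sigma^6$ for $y\ge a\sigma^{-1/2}$.

Second, for $t''\le t\le t'$ let $\tau=t'-t+\sigma a$ and
\[
\chi=\tau^{-n_1}\Psi\big((x-2\sqrt a\,e_1)/\sqrt\tau\big).
\]
By \eqref{bump}, $\chi_t+\Delta\chi\ge0$. On the support
$y\ge a+\sqrt{a\tau}+\tau/4$. So the support lies in $E$, and at time $t''$ we
have $v\ge\sigma^6$ on it. Between $t''$ and $t'$, the variable $\tau$
decreases by a factor of at most $2/\sigma^2$. By \eqref{dual}, the mean of
$v(\cdot,t')$ with weight $\chi$ is at least
$c\sigma^{2n_1+4}-C\omega\ge\sigma^{n_0}$. At time $t'$ the support lies in
$\{y\le a(1+4\sqrt\sigma)\}$, and \eqref{super} follows.

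\emph{Step 6: the next band is crossed quickly.}
Put $h=\sqrt\sigma\,a$ and $b=a(1-10\rho)$. We show that $t^*<t'+h$. Suppose
the contrary. If $p(b,t)>4\omega$ at some $t\in[t',t'+h]$, then
$G_1(p-\bar\mu)$ vanishes for $y\ge b$, and by \eqref{G}
\[
M_1(t)\le b\,G(\theta z_*)\le bL\,(G(2)+2\rho)\le aLG(2)(1-6\rho).
\]
This contradicts \eqref{keep} and \eqref{full}, because
$\rho\,aLG(2)\ge\omega/12$. So $p(b,t)\le4\omega$ throughout $[t',t'+h]$.

Now let $\tau=t'+h-t$ and
\[
\chi=\big(1-(y-b)_+/\sqrt{a\tau}\,\big)_+^2 .
\]
On the part of the support where $y>b$ we have $-1/(4\tau)\le\chi_t\le0$ and
$\Delta\chi\ge1/\tau$. By \eqref{vD}, $v\le D+8\omega$ and $D(b,t)\le8\omega$.
Therefore
\[
\frac d{dt}\int v\chi\,dy\ge-8\omega\int|\chi_t|\,dy
-\frac{16\,\omega b}{\sqrt{a\tau}} .
\]
We integrate over $[t',t'+h]$. The integral $\int_0^bv\,dy$ changes by at most
$4\omega b$, so
\[
\int_b^\infty v(y,t')\chi(y,t')\,dy\le C\omega a .
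\]
By \eqref{melt} and \eqref{super}, however, the left side is at least
$c\sigma^{n_0+1/4}a-11\rho a$. This is a contradiction, since
$\rho=\sigma^{n_0+1}$. Thus $t^*<t'+h<C_0/\sigma$.

\emph{Step 7: the new core.}
The proof of \eqref{cold} gives $p\le p(a,0)+L^{-20}$ on
$[0,a-L^{-20}]\times[0,t']$. On $[t',t^*]$ we apply Lemma~\ref{rad}(b) with
$\lambda=1$ and $\ell=\sigma^{1/4}a$. By (I3) we find
\[
0\le p\le p(a,0)+2L^{-20}\le3L^{-10}a^{\gamma/2}
\qquad\text{on } [0,3a/4]\times[0,t^*].
\]
This proves \eqref{centre} and closes the continuity argument.

Let $t^*=t_{k+1}$, and define $A_{k+1}=aA_k/2$. Then (I1) follows from
\eqref{a}, and (I4) has been proved. On the last cylinder
$|z(y,t)-z(0,t)|\le4L^{-10}$ and $z\ge\omega^3/4$. So $d$ differs from its
value at $y=0$ by a factor of at most $2$. After a change of time,
Lemma~\ref{DGN} applies with $\Lambda=2$ and gives
$[p(\cdot,t^*)]_{\gamma,\{y<a/2\}}\le CL^{-10}$. Passing to $(k+1)$-variables
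multiplies this seminorm by $(a/2)^{\gamma/2}/\theta\le L^{-\gamma/4+\gamma/10}$.
This proves (I3), and with it the first half of (I2). The second half follows
from \eqref{Nlow} at $y=4a$.
\end{proof}

\begin{lemma}\label{flux}
The parameters $R,\eta,\kappa,k_0$ can be chosen so that, under the assumptions
of Lemma~\ref{stage}, on $[t_k,t^*]$ we have
\[
|\mu_y|\le\tfrac12\eta\,\theta^j/A_j\ \text{ at level } j,\qquad
|\Phi|\le L^{k-23}\ \text{ for } RA_k/L^2\le y\le1/2 .
\]
Moreover the solution is bounded in $C^1(\bar\Omega)$ by a constant independent
of $t^*$.
\end{lemma}

\begin{proof}
We use the original variables. Constants may now depend on $L$, but not on
$R,\eta,\kappa,k_0$ or $k$, and $\asymp$ means comparability up to such
constants. The bounds \eqref{size} hold in all stages up to $t^*$.

\emph{Step 1: regularity in space.}
Consider a point of level $j$ with $y\le1/2$, and the backward parabolic
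cylinder of radius $\sqrt{A_j}/(10L)$ at this point, cut off at $t=0$. By (I1)
and (I4), the level differs from $j$ by at most one in this cylinder. Pass to
$j$-variables. By \eqref{size}, $p$ is bounded there and $z$ stays in a fixed
compact subset of $(0,\infty)$. If the cylinder reaches $t=0$, the data have
bounded derivatives of every order on it.

Lemma~\ref{DGN} bounds $p$ in $L^\infty_tC^{\gamma'}_x$ on a smaller cylinder,
for some $\gamma'>0$. By \eqref{Q} the same holds for $z=p-\mu$, and hence for
$u$, $g$ and $d$. Lemma~\ref{Sch} then bounds $\nabla p$ in
$L^\infty_tC^{\gamma'}_x$. In the time $\kappa t$ the first equation reads
$u_t=\dv(\nabla u+g\nabla p)$, and the cylinder only becomes longer. So
Lemma~\ref{Sch} bounds $\nabla u$ in the same space, uniformly in $\kappa\ge1$.
We differentiate the equations in $x$ and repeat. At level $j$ we obtain, for
every $l\ge1$,
\begin{equation}\label{reg}
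|\partial_y^lp|+|\partial_y^lz|\le C_l\frac{\theta^j}{A_j^l},\qquad
|\partial_y^lu|\le C_l\frac{L^j}{A_j^l},\qquad
|p_{yt}|\le C\frac{\theta^j}{A_j^2}.
\end{equation}
The last bound comes from the pressure equation. We also have
$u\asymp L^j$, $g\asymp(L/\theta)^j$ and
$|g'(u)|+A_j|\partial_yg'(u)|\le C\theta^{-j}$.

Near the boundary we allow constants that depend on $\kappa$. For $y\ge1/4$,
the pressure is H\"older continuous and $u$ is H\"older continuous in $x$, as
above. Since $u_t=\Phi_y$ with $|\Phi|\le C\kappa$, $u$ is H\"older continuous
in $t$ too. The classical Schauder estimates \cite{LSU} then bound $(u,p)$ in
$C^{2+\gamma'',1+\gamma''/2}$ on $\{y\ge1/2\}$, for some $\gamma''>0$,
independently of $k_0$. The data are constant there, and
$t^*\le2C_0L^{-k_0}/\sigma$. So, once $\kappa$ is fixed, we can choose $k_0$
such that
\begin{equation}\label{bdry}
|\Phi|\le1\qquad\text{for } 1/2\le y\le1 .
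\end{equation}
These estimates include the asserted $C^1$ bound.

\emph{Step 2: a barrier for the flux.}
Differentiating the definition of $\Phi$ in time gives
\[
\mathcal L\Phi:=\Phi_t-\kappa y\left(\Phi_{yy}+g'p_y\Phi_y\right)
=\kappa y\,g\,p_{yt}.
\]
Define $\delta\in(0,1)$ by $L^{2\delta}=1/\omega$, and put
$b_j=(L/\theta)^jA_j^{1+\delta}$. By (I1), the sequence $\theta^j/A_j$ is
increasing, and for $j\le i\le k$
\begin{equation}\label{geom}
b_j\le2^{j-i}b_i,\qquad (A_j/A_i)^{2\delta}\le\theta^{j-i}.
\end{equation}
During stage $i\le k$ let
\[
\zeta_\pm=(y/A_i)^\delta\pm c_0(y/A_i)^{-\delta},\qquad
Z_i(y,t)=\int_y^{1/2}g(u)\,\zeta_-\,dy' .
\]
Since $g\asymp(L/\theta)^i$ on $[0,A_i]$, we can fix $c_0>0$ so small that
$Z_i\ge0$ on $[0,1/2]$. We use $u_t=\Phi_y$ and integrate by parts to find
\[
\mathcal LZ_i=\kappa\delta g\zeta_++(g'\zeta_-\Phi)\big|_{y=1/2}
-\int_y^{1/2}(g'\zeta_-)_y\,\Phi\,dy' .
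\]
At level $j$ we have $|(g'\zeta_-)_y|\le C\theta^{-j}\zeta_+/y$, and
$|\Phi|\le\kappa\eta\,yg\,\theta^j/A_j$ by \eqref{Q}. Summing over the levels
with \eqref{geom}, we see that the last two terms are at most
$C\kappa\eta\,g\zeta_+$ in absolute value. For small $\eta$ it follows that
$\mathcal LZ_i\ge\kappa\delta\sqrt{c_0}\,g$. On the other hand,
$|\mathcal L\Phi|\le C\kappa g\,\theta^i/A_i$ by \eqref{reg}.

Hence $1+B\theta^iA_i^{-1}Z_i$ is a barrier for $\pm\Phi$ on $[0,1/2]$, if the
constant $B$ is large. It dominates $|\Phi|$ at $t=0$, at $y=0$ and at $y=1/2$.
It can only jump upward when $i$ increases. By the maximum principle and
\eqref{geom}, in stage $i$ and at level $j$,
\begin{equation}\label{near}
|\Phi|\le C\theta^iA_i^{-1-\delta}b_j\le CL^i2^{j-i}.
\end{equation}
This gives the asserted bound on $\Phi$ when $R$ is large. The first inequality
in \eqref{near} and the second in \eqref{geom} also give
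\begin{equation}\label{near2}
|\Phi|\le CL^j(A_j/A_i)^{1-\delta}.
\end{equation}

\emph{Step 3: the region beyond the diffusion length.}
Put $\tau=t^*-t+A_k$. By (I1) and (I4), $\tau\asymp A_i$ during stage $i$. On
the region $K\kappa\tau\le y\le1/2$, with $K\ge1$, consider
\[
W=u(y,t^*)\left(2-K\kappa\tau/y\right).
\]
In this region $u(y,t^*)\asymp L^j$ at level $j$. By \eqref{reg},
\[
\mathcal LW\ge(K-C)\,\kappa\,u(y,t^*)/y,\qquad
|\mathcal L\Phi|\le C\kappa\,u(y,t^*)/y,
\]
with $C$ independent of $K$. Fix $K=2C+1$. For $y\le K\kappa\tau$, estimate
\eqref{near2} gives $|\Phi|\le C\kappa^{1-\delta}L^j$. By \eqref{bdry} and
comparison with a multiple of $\kappa^{1-\delta}W$, the same bound holds for
all $y$. In other words,
\[
|y\mu_y|\le C\kappa^{-\delta}\theta^j\qquad\text{at level } j .
\]
Thus $|\mu_y|\le C\kappa^{-\delta/2}\theta^j/A_j$ for
$y\ge\kappa^{-\delta/2}A_k$ during stage $k$. The bound on $\mu_{yy}$ contained
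in \eqref{reg} extends this to smaller $y$. It remains to take $\kappa$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Stage $k_0$ is ready, and \eqref{Q} holds strictly at its start. Suppose that
this is true of stage $k$. As long as \eqref{Q} holds, Lemma~\ref{flux}
improves it and allows the solution to be continued. So \eqref{Q} persists
until $t_{k+1}$, which is finite by Lemma~\ref{stage}. By the same lemma stage
$k+1$ is ready. Since $\theta^j/A_j$ increases and $A_{k+1}\ge A_k/L^2$,
Lemma~\ref{flux} shows that \eqref{Q} holds strictly at its start.

All stages are therefore completed, and $T=\lim t_k$ is finite by (I1) and
(I4). By \eqref{behind} and \eqref{pz},
\begin{equation}\label{large}
u\ge G(2\theta^j)\ge L^j/2\qquad\text{for } y\le A_j/8,\ t_j\le t<T .
\end{equation}
Hence $\int u^m\,dy\ge cL^{mj}A_j$ for $t\ge t_j$. By (I1), the ratio of two
consecutive terms of this sequence is at least $\rho/(12\theta)>2$. So the
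sequence tends to infinity.
\end{proof}

\section{A Singular Optimal Solution}\label{sec5}

\begin{theorem}\label{opt}
Let $m\in(1,2]$, and take $\Omega,\varphi,g,d,u_0,p_0,T$ as constructed in
Theorem~\ref{main}. There are $U,P\in L^2(Q_T)$ such that, for all
$q_0,\beta_1,\beta_2$ as in \eqref{J}, the cost $J$ has exactly one minimizer
$(\bar u,\bar p,\bar f)$ among the admissible solutions of \eqref{P}. It
satisfies
\[
\bar f=0,\qquad \bar u\notin L^\infty(0,T;L^m(\Omega)),\qquad
\bar u\notin L^{2m}(Q_T).
\]
\end{theorem}

\begin{proof}
We keep the variables of \eqref{sys}, and constants may depend on all the
parameters. By \eqref{bdry}, $\int_0^{1/2}u\,dy$ is bounded on $[0,T)$. With
\eqref{large} this gives $\sum_jL^jA_j<\infty$. By \eqref{size}, \eqref{reg}
and the estimates near the boundary, during stage $k$
\[
\int_\Omega\left(|\nabla u|+|\nabla^2u|+|u_t|\right)dx\le CL^k,\qquad
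\int_\Omega u^2\,dx\le CL^{2k}A_k .
\]
Stage $k$ has length at most $CA_k$. Hence $u\in W^{2,1}_1(Q_T)\cap L^2(Q_T)$.
The energy estimate for $p$ then shows that the solution is admissible.

Take this solution as the target $(U,P)$. It has cost zero, and no other triple
has. The first assertion on $\bar u$ is Theorem~\ref{main}. Stage $k$ has
length at least $A_k$, so \eqref{large} gives
$\iint u^{2m}\ge c\sum_k(L^{mk}A_k)^2=\infty$.
\end{proof}

In particular $\bar u$ is unbounded, $\bar u\notin L^4(Q_T)$ and
$\partial_t\bar u\notin L^2(Q_T)$. Thus, under (H1) and (H2), each of the
regularity properties of $\bar u$ listed in \cite[Theorem~4.1]{ST} can fail as
soon as $g$ is allowed to grow like any power larger than one.

\end{document}
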